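# Differentially Private Expectation Maximization with Optimal Statistical Guarantees: Light-Tailed Rates from Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation Maximization (EM) is often run on sensitive records, which calls for Differentially Private (DP) versions with finite sample guarantees. Assuming bounded second moments of the gradient, Wang et al. (2020) obtained the estimation error $\tilde O(d/\sqrt{n\epsilon})$ from $n$ samples in dimension $d$. We improve this theorem in two steps. First, under the same assumptions, a one-pass algorithm achieves $O(d^{3/4}\log^{1/4}(1/\delta)/\sqrt{n\epsilon})$, with no condition number and no factor of $\log n$. We show that this is optimal up to the factor $\log^{1/4}(1/\delta)$. Second, and mainly, we remove the heavy-tailed rate $(n\epsilon)^{-1/2}$ when the drift condition of EM and a directional second moment bound hold at every parameter near the truth. The optimal $\epsilon$-DP error is then $\Theta(\sqrt{d/n}+d/(n\epsilon))$, as for Gaussian data, although no higher moment is assumed. With an additional continuity condition, we give an efficient $(\epsilon,\delta)$-DP version, which also attains the rate $n^{-1/2}$ in the local model. We apply the results to three canonical models.

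## 1 Introduction

The EM algorithm is a standard tool for fitting mixtures and models with missing data. Balakrishnan et al. (2017) showed that, from a good initial point, it reaches the true parameter $\beta^*$ up to a small statistical error. Since the data often describe individuals, one would like similar guarantees under Differential Privacy (Dwork et al., 2006).

Wang et al. (2020, Theorem 5) gave the first such guarantee. Suppose that the population objective is $\mu$-smooth and $\nu$-strongly concave, that its gradient has stability constant $\gamma<\nu$, and that each coordinate of the sample gradient has second moment at most $\tau$. For large enough $n$, and with the radius of the basin treated as a constant, their error is

$$\tilde O\Big(\sqrt{\frac{\nu+\mu}{\nu-\gamma}}\cdot\frac{d\sqrt\tau\,\log^{1/4}(1/\delta)\log(1/\zeta)}{(\nu-\gamma)\sqrt{n\epsilon}}\Big)\tag{1}$$

with probability $1-\zeta$. The rate $(n\epsilon)^{-1/2}$ comes from private mean estimation with two moments, where it is unavoidable. However, the gradient in EM is the score of a known family of distributions. This raises the question of **what the optimal private error of EM is under second moment conditions, and whether the heavy-tailed rate is necessary**.

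We answer it as follows.

- Under the assumptions of (1), we improve the dependence on $d$ and $\zeta$, and remove the condition number, the hidden logarithms and the sample size requirement (Theorem 1). Our algorithm also allows $\delta=0$. A lower bound for latent variable models matches up to a constant when $\delta=0$, and up to $\log^{1/4}(1/\delta)$ for small $\delta>0$ (Theorem 2).
- Our main result concerns models whose drift and directional second moments are controlled at all parameters near $\beta^*$. For these we achieve $O(\sqrt{d/n}+d/(n\epsilon))$ under pure DP (Theorem 3), and this is optimal (Theorem 4). No tail condition and no second derivative is needed. The estimator takes exponential time.
- If the gradient is also continuous in mean square, a one-pass Gradient EM algorithm achieves $O(\sqrt{d/n}+d\sqrt{\log(1/\delta)}/(n\epsilon))$ (Theorem 5). This covers Gaussian mixtures, mixtures of regressions and regression with missing covariates (Theorem 6).

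## 2 Related Work

The closest work after Wang et al. (2020) is Zhang and Zhang (2021). For the three canonical models they obtain $\sqrt{d/n}+d\sqrt{\log(1/\delta)}/(n\epsilon)$ up to logarithmic factors. Their framework assumes that truncating the gradient causes little error, which they verify from the light tails of these models. They also treat sparse parameters, which we do not.

Private convex optimization with heavy-tailed gradients has been studied by Kamath et al. (2022), Asi et al. (2024), Zhao et al. (2024) and Lowy (2026). With two moments, their gradient or parameter errors decay as $(n\epsilon)^{-1/2}$. For mean estimation with bounded covariance, the optimal error is $\tilde\Theta(\sqrt{d/(n\epsilon)})$ (Kamath et al., 2020; Narayanan, 2023). Theorem 3 goes below this rate by using the likelihood structure.

For parametric families, Smith (2011) proved asymptotic efficiency of private estimators, and McMillan et al. (2022) found optimal local rates for one-parameter exponential families. Avella-Medina et al. (2021) study M-estimators with bounded gradients and point out the bias of clipping. To our knowledge, a finite sample privacy cost of order $d/(n\epsilon)$ has not been derived before from drift and second moment conditions alone.

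## 3 Preliminaries

Let $(Y,Z)$ have density $f_\beta$, where $\beta$ lies in an open set $\Omega\subseteq\mathbb R^d$ and $Z$ is latent. Let $h_\beta$ be the density of $Y$, with law $P_\beta$ and expectation $\mathbb E_\beta$. We observe $y_1,\dots,y_n$ i.i.d. from $P_{\beta^*}$. Define

$$q(\beta;\beta')=\mathbb E_{\beta'}[\log f_\beta(y,Z)\mid Y=y],\qquad Q(\beta;\beta')=\mathbb E_{\beta^*}q(\beta;\beta').$$

Gradient EM ascends along $g_\beta(y)=\nabla q(\beta;\beta)$, where $\nabla$ acts on the first argument. We take $h_\beta(y)$ to be positive and continuously differentiable in $\beta$. As usual, we assume $\nabla Q(\beta;\beta)=\mathbb E_{\beta^*}g_\beta$ and Fisher's identity $g_\beta=\nabla\log h_\beta$.

Vector norms are Euclidean, $B(\beta,r)$ is a closed ball, and $\mathcal B=B(\beta^*,R)\subset\Omega$. As in Wang et al. (2020), **we are given $\beta^0$ with $\|\beta^0-\beta^*\|\le R/2$**. The radius $R$ and the constants in the assumptions are known. The first assumption is theirs.

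**Assumption 1.** The function $Q(\cdot;\beta^*)$ is maximized at $\beta^*$, and is $\mu$-smooth and $\nu$-strongly concave on $\mathcal B$. For some $\gamma<\nu$, all $\beta\in\mathcal B$ and all $j\in[d]$,
$$\|\nabla Q(\beta;\beta^*)-\nabla Q(\beta;\beta)\|\le\gamma\|\beta-\beta^*\|,\qquad \mathbb E_{\beta^*}g_{\beta,j}^2\le\tau.$$

Put $\lambda=\nu-\gamma$. Strong concavity gives $\langle\nabla Q(\beta;\beta^*),\beta^*-\beta\rangle\ge\nu\|\beta-\beta^*\|^2$. Hence, for $\beta\in\mathcal B$,

$$\langle\mathbb E_{\beta^*}g_\beta,\beta^*-\beta\rangle\ge\lambda\|\beta-\beta^*\|^2,\qquad\mathbb E_{\beta^*}\|g_\beta\|^2\le d\tau.\tag{2}$$

We call the first inequality the drift condition. Since $\beta^*$ is unknown, it is normally verified for a whole range of possible true parameters. The next assumption records this.

**Assumption 2.** There are $V\ge\lambda>0$ such that, for all $\theta,\beta\in\mathcal B$ and all unit vectors $u$,
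$$\langle\mathbb E_\theta g_\beta,\theta-\beta\rangle\ge\lambda\|\theta-\beta\|^2,\qquad\mathbb E_\theta\langle u,g_\beta\rangle^2\le V.$$

If Assumption 1 holds with radius $2R$ at every true parameter in $\mathcal B$, then Assumption 2 holds with $V=\max\{d\tau,\lambda\}$. In the canonical models, $V$ does not depend on $d$.

**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in S)\le e^\epsilon\mathbb P(\mathcal A(D')\in S)+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one record. It is $\epsilon$-DP if $\delta=0$. In the local model (LDP), each user releases one $(\epsilon,\delta)$-DP message about their own record, which may depend on earlier messages.

Throughout, $\epsilon\in(0,1)$, $\delta\in[0,1)$ and $\zeta\in(0,1/2]$. The letters $C,c$ denote positive absolute constants. We write $d_\zeta=d+\log\frac1\zeta$ and $\ell=\log\frac2\delta$, with $\ell=\infty$ if $\delta=0$, and

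$$\Gamma=\log\frac1\zeta+\frac1\epsilon\min\big\{d_\zeta,\ \sqrt{d\ell}+\ell\big\}.$$

The following lemma combines two standard mechanisms (Hardt and Talwar, 2010; Dwork and Roth, 2014). All proofs are in Appendix B.

**Lemma 1.** There is a random vector $W$, which can be sampled in time $O(d)$, such that $\mathbb P(\|W\|>C\Gamma)\le\zeta$, and $F(D)+\Delta W$ is $(\epsilon,\delta)$-DP whenever $F$ has $\ell_2$-sensitivity at most $\Delta$.

## 4 Main Method

### 4.1 Main Difficulty

The proof of (1) estimates a gradient privately in each iteration, using a fresh part of the data. The number of iterations, which grows with the condition number and with $\log n$, therefore enters the error. Stability arguments for reusing the data are not available, because the individual log-likelihoods need not be concave.

The more serious difficulty is bias. Clipping a variable with two moments at level $L$ causes a bias of order $1/L$ and requires noise of order $L/(n\epsilon)$. Balancing them gives $(n\epsilon)^{-1/2}$.

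In a parametric model, one can remove the bias by subtracting the model expectation of the clipped statistic, as in robust statistics (Hampel et al., 1986). However, this is useless if the information about $\beta^*$ sits in rare events that clipping suppresses. Theorem 2 shows that this can happen under Assumption 1. Our key observation, Lemma 3, is that Assumption 2 rules it out.

### 4.2 Our Method

All our algorithms repeatedly halve a ball that contains $\beta^*$, a device used for private estimation by Biswas et al. (2020).

A *halving routine* $\mathsf H(\bar\beta,r,\zeta)$, defined for $r\le R/2$, is a private algorithm with the following property. If $\beta^*\in\mathcal K:=B(\bar\beta,r)$, then its output is within $r/2$ of $\beta^*$ with probability at least $1-\zeta$. Note that $\beta^*\in\mathcal K$ implies $\mathcal K\subseteq\mathcal B$. If $\mathcal K\not\subset\Omega$, our routines simply return $\bar\beta$.

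The routine has *cost* $(a_1,a_2)$ if it uses at most $a_1(\zeta)/r^2+a_2(\zeta)/r$ samples, where $a_i(2^{-j}\zeta)\le(j+1)a_i(\zeta)$ for all $j\ge1$. Multiples of $d_\zeta$ and of $\Gamma$ satisfy this growth condition.

> **Algorithm 1: Private Localization**
>
> 1. Let $\bar r=\sqrt{2a_1(\zeta)/n}+6a_2(\zeta)/n$ and $r_s=2^{-s}R/2$. Let $S$ be the largest $s\ge0$ with $r_s\ge\bar r$, or $0$ if there is none.
> 2. For $s=1,\dots,S$, compute $\beta^s=\mathsf H(\beta^{s-1},r_{s-1},2^{-(S-s+1)}\zeta)$ on fresh samples.
> 3. Return $\hat\beta=\beta^S$.

**Lemma 2.** Algorithm 1 uses at most $n$ samples and has the privacy guarantee of $\mathsf H$. With probability at least $1-\zeta$, $\|\hat\beta-\beta^*\|\le\min\{R/2,2\bar r\}$.

**The optimal rate under Assumption 1.** Our first routine adds noise only once. It runs stochastic Gradient EM on disjoint blocks and aggregates the results, following the sample-and-aggregate approach of Nissim et al. (2007) and Smith (2011). We write $\Pi_{\mathcal K}$ for the projection onto $\mathcal K$.

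> **Algorithm 2: Aggregated Gradient EM**
>
> 1. Take $k=\lceil C\Gamma\rceil$ blocks of $m=\lceil256\,d\tau/(\lambda r)^2\rceil$ samples.
> 2. On each block, set $\beta_0=\bar\beta$ and $\beta_i=\Pi_{\mathcal K}\big(\beta_{i-1}+\frac1{\lambda i}g_{\beta_{i-1}}(y_i)\big)$ for $i=1,\dots,m$.
> 3. Return the average of the $k$ final iterates plus $\frac{2r}kW$, where $W$ is from Lemma 1 with failure probability $\zeta/2$.

**Theorem 1.** Algorithm 1 with Algorithm 2 is $(\epsilon,\delta)$-DP. It uses at most $n$ gradient evaluations and $O(nd)$ further operations. Under Assumption 1, for every $n$, with probability at least $1-\zeta$,
$$\|\hat\beta-\beta^*\|\le C\,\frac{\sqrt{d\tau}}{\nu-\gamma}\sqrt{\frac\Gamma n}.$$

**Theorem 2.** Let $\lambda>0$, $\gamma\ge0$, $R\le\lambda^{-1/2}$, $\zeta\le c$ and $\delta\le c\epsilon^2/d$. Put
$$\Gamma_0=\log\frac1\zeta+\frac1\epsilon\min\{d_\zeta,\sqrt d+\ell\}.$$
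For every $n$ there are a latent variable model and a set $\Theta\subset B(0,R/2)$ with the following properties. Assumption 1 holds at every $\beta^*\in\Theta$ with $\nu=\gamma+\lambda$, $\mu=\gamma+4\lambda$ and $\tau=20\lambda$. For every $(\epsilon,\delta)$-DP estimator there is $\beta^*\in\Theta$ at which, with probability greater than $\zeta$,
$$\|\hat\beta-\beta^*\|\ge c\min\Big\{R,\ \frac{\sqrt{d\tau}}{\nu-\gamma}\sqrt{\frac{\Gamma_0}n}\Big\}.$$

**Remark 1.** The two bounds agree up to a constant if $\delta=0$, and up to $O(\ell^{1/4})$ otherwise. The restriction on $R$ costs only a constant, since Assumption 1 forces $R\le\sqrt\tau/\lambda$ (take $\beta=\beta^*+Re_1$). Theorem 1 uses only (2), so it holds even if $g_\beta$ is not an exact score.

**Beyond the heavy-tailed rate.** Now suppose that Assumption 2 holds, and put
$$b=\frac{32V}{\lambda R},\qquad\lambda_0=\frac\lambda{12}e^{-16V/\lambda}.$$
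For $\beta=\beta'+tu$ with $t>0$ and $\|u\|=1$, define

$$w_{\beta,\beta'}=\frac1t\log\frac{h_\beta}{h_{\beta'}}=\frac1t\int_0^t\langle u,g_{\beta'+su}\rangle\,ds.\tag{3}$$

Let $\phi_{\beta,\beta'}$ be $w_{\beta,\beta'}$ clipped to $[-b,b]$. Clipped likelihood ratios go back to Huber (1965), and Canonne et al. (2019) used them for private testing. What is new is that one fixed level $b$ preserves a signal linear in $t$, however small $t$ is.

**Lemma 3.** Under Assumption 2, let $\beta'\in B(\beta^*,R/2)$ and $\beta\in\mathcal B$ satisfy $0<\|\beta-\beta'\|\le R$. Then
$$\mathbb E_\beta\phi_{\beta,\beta'}-\mathbb E_{\beta'}\phi_{\beta,\beta'}\ge\lambda_0\|\beta-\beta'\|.$$

The idea is to view the pair from a third parameter $\theta$ on the same line, at distance of order $R$. Under $P_\theta$, the mean of $w_{\beta,\beta'}$ is at least of order $\lambda R$, which is too large to come from its tails. The second moment bound also controls $\log(h_\theta/h_{\beta'})$. This lets us transfer the conclusion from $P_\theta$ back to $P_{\beta'}$.

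We insert these statistics into private minimum distance selection (Bun et al., 2019; Aden-Ali et al., 2021).

> **Algorithm 3: Selection by Clipped Gradient Averages**
>
> 1. Let $\alpha=\lambda_0/(16V)$, and let $\mathcal N\subset\mathcal K$ be an $\alpha r$-net of $\mathcal K$ with $|\mathcal N|\le(3/\alpha)^d$. Put $x=\log(4|\mathcal N|^2/\zeta)$.
> 2. Take $m=\big\lceil Cx\big(\frac V{(\lambda_0r)^2}+\frac b{\lambda_0r\epsilon}\big)\big\rceil$ samples. For $\beta\in\mathcal N$, let $U(\beta)=\max_\phi\big|\frac1m\sum_i\phi(y_i)-\mathbb E_\beta\phi\big|$, where $\phi$ ranges over all $\phi_{\beta',\beta''}$ with distinct $\beta',\beta''\in\mathcal N$.
> 3. Return $\beta\in\mathcal N$ with probability proportional to $\exp(-\epsilon mU(\beta)/(4b))$.

**Theorem 3 (Main result).** Algorithm 1 with Algorithm 3 is $\epsilon$-DP. Under Assumption 2, for every $n$, with probability at least $1-\zeta$,

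$$\|\hat\beta-\beta^*\|\le e^{CV/\lambda}\left(\sqrt{\frac{d+\log(1/\zeta)}{\lambda n}}+\frac{d+\log(1/\zeta)}{\lambda R\,n\epsilon}\right).\tag{4}$$

For bounded $V/\lambda$, this is optimal in all the remaining parameters. Moreover, the prefactor cannot be made polynomial.

**Theorem 4.** (i) Let $\lambda R^2<1$ and $\zeta\le1/8$. There is a model that satisfies Assumption 2 with $V=5\lambda$ at every $\beta^*$ and has the following property. For every $\epsilon$-DP estimator there is $\beta^*\in B(0,R/2)$ at which, with probability greater than $\zeta$, the error is at least
$$c\min\Big\{R,\ \sqrt{\frac{d_\zeta}{\lambda n}}+\frac{d_\zeta}{\lambda Rn\epsilon}\Big\}.$$

(ii) Suppose that every model has an $\epsilon$-DP estimator satisfying Theorem 3 with a nondecreasing function $F(V/\lambda)$ in place of $e^{CV/\lambda}$. Then $F(z)\ge e^{c\sqrt z}$ for all large $z$.

**An efficient algorithm.** Algorithm 3 takes time exponential in $d$. The search can be replaced by gradient steps if $g_\beta$ is continuous in mean square.

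**Assumption 3.** There is $R_0\in(0,R]$ such that $\mathbb E_\theta\langle u,g_{\beta+su}-g_\beta\rangle^2\le\lambda_0^2/(16V)$ whenever $\|u\|=1$, $0\le s\le R_0$ and $\theta,\beta,\beta+su\in\mathcal B$.

For example, if $\log h_\beta$ is twice continuously differentiable and $\mathbb E_\theta(u^\top\nabla^2\log h_\beta\,u)^2\le M^2$ on $\mathcal B$, we can take $R_0=\min\{R,\lambda_0/(4M\sqrt V)\}$.

Define the clipped gradient
$$\psi_\beta=g_\beta\min\Big\{1,\frac L{\|g_\beta\|}\Big\},\qquad L=\frac{128V^2\sqrt d}{\lambda\lambda_0R_0}.$$
The level $L$ does not grow with $n$. We cancel the clipping bias with samples simulated from the current model.

> **Algorithm 4: Recentered DP Gradient EM**
>
> 1. Let $\beta_0=\bar\beta$, $\eta=\frac{\lambda_0}{2V^2}$, $T=\big\lceil\frac{16V^2}{\lambda_0^2}\big\rceil$ and $m=\big\lceil C\log(2T)\big(\frac{Vd_\zeta}{(\lambda_0r)^2}+\frac{L\Gamma}{\lambda_0r}\big)\big\rceil$.
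> 2. For $j=0,\dots,T-1$, take $m$ fresh samples $y_i$, simulate $m$ samples $y_i'$ from $P_{\beta_j}$, and draw $W_j$ from Lemma 1 with failure probability $\zeta/(2T)$. Set
> $$\hat H_j=\frac1m\sum_{i=1}^m\big(\psi_{\beta_j}(y_i)-\psi_{\beta_j}(y_i')\big)+\frac{2L}mW_j,\qquad\beta_{j+1}=\Pi_{\mathcal K}(\beta_j+\eta\hat H_j).$$
> 3. Return $\beta_T$.
>
> *Local version ($\delta>0$).* Omit $W_j$, let each user add $N(0,8L^2\ell\epsilon^{-2}I_d)$ noise to $\psi_{\beta_j}(y_i)$, and take $m=\lceil C\log(2T)L^2\ell d_\zeta/(\epsilon\lambda_0r)^2\rceil$.

**Theorem 5.** Algorithm 1 with Algorithm 4 is $(\epsilon,\delta)$-DP. It uses at most $2n$ gradient evaluations, $n$ simulated samples and $O(nd)$ further operations. Under Assumptions 2 and 3, for every $n$, with probability at least $1-\zeta$,
$$\|\hat\beta-\beta^*\|\le e^{CV/\lambda}\Big(\sqrt{\frac{d_\zeta}{\lambda n}}+\frac{\sqrt d\,\Gamma}{\lambda R_0n}\Big).$$
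The local version is $(\epsilon,\delta)$-LDP. With the same probability, its error is at most $e^{CV/\lambda}\sqrt{d\,d_\zeta\,\ell}\,/(\lambda R_0\epsilon\sqrt n)$.

**Comparing with Previous Results.** The table treats the model constants and $\zeta$ as fixed.

| Result | Setting | Privacy | Error |
|---|---|---|---|
| Wang et al. (2020) | Assumption 1 | $(\epsilon,\delta)$ | $\tilde O(d\,\ell^{1/4}/\sqrt{n\epsilon})$ |
| Theorem 1 | Assumption 1 | $(\epsilon,\delta)$ | $O(d^{3/4}\min\{d,\ell\}^{1/4}/\sqrt{n\epsilon})$ |
| Heavy-tailed mean estimation | directional second moments | $(\epsilon,\delta)$ | $\tilde\Theta(\sqrt{d/(n\epsilon)})$ |
| Zhang and Zhang (2021) | three light-tailed models | $(\epsilon,\delta)$ | $\tilde O(\sqrt{d/n}+d\sqrt\ell/(n\epsilon))$ |
| Theorem 3 | Assumption 2 | $\epsilon$ | $O(\sqrt{d/n}+d/(n\epsilon))$ |
| Theorem 5 | Assumptions 2 and 3 | $(\epsilon,\delta)$ | $O(\sqrt{d/n}+d\sqrt\ell/(n\epsilon))$ |

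The exponent $3/4$ is familiar from mean estimation with coordinatewise moments (Kamath et al., 2022). Inserting such an estimator into the proof of (1) would still leave the condition number and the logarithms, which Theorem 1 removes. In the local model, the mean estimator of Wang et al. (2020) has rate $n^{-1/4}$, compared with $n^{-1/2}$ in Theorem 5.

Assumption 2 does not follow from Assumption 1 at a single $\beta^*$. Theorem 2 with $d=1$ shows that the uniformity in $\theta$ cannot be dropped. Also, if only the crude bound $V\le\max\{d\tau,\lambda\}$ is available, then (4) still decays as $1/\sqrt n+1/(n\epsilon)$, but its prefactor is exponential in $d$.

## 5 Implications for Some Specific Models

We now check the assumptions for the three canonical models, using their exact scores. The noise level $\sigma$ is known. We write $\varsigma=\|\beta^0\|/\sigma$ for the signal-to-noise ratio of the initial point.

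### 5.1 Gaussian Mixture Model and Mixture of Regressions Model

Let $Z$ be a uniform sign. The Gaussian Mixture Model (GMM) is $Y=Z\beta^*+N(0,\sigma^2I_d)$. In the Mixture of Regressions Model (MRM), we observe $X\sim N(0,I_d)$ and $Y=Z\langle\beta^*,X\rangle+N(0,\sigma^2)$. Let $\kappa=1/4$ for GMM and $\kappa=1/32$ for MRM.

**Lemma 4** (Balakrishnan et al., 2017; see Lemmas 3 and 5 of Wang et al., 2020)**.** There is an absolute constant $r_*$ such that, if $\|\theta\|\ge r_*\sigma$ and $\|\beta-\theta\|\le\kappa\|\theta\|$, then $\|\beta+\sigma^2\mathbb E_\theta g_\beta-\theta\|\le\frac12\|\beta-\theta\|$.

For these two models we assume $\varsigma\ge2r_*$ and take $R=\kappa\|\beta^0\|/4$. This radius is a constant factor smaller than that of Wang et al. (2020).

### 5.2 Linear Regression with Missing Covariates

In this model (RMC), $X\sim N(0,I_d)$ and $Y=\langle\beta^*,X\rangle+N(0,\sigma^2)$. Each coordinate of $X$ is hidden independently with a known probability $p_m$. We allow every $\varsigma$ and every $p_m<1$, and take $R=\sigma\sqrt{1-p_m}/(\varsigma+2)$.

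**Theorem 6.** Consider GMM, MRM or RMC with the choices above and $\|\beta^0-\beta^*\|\le R/2$. There is $C'$, depending only on $\varsigma$, $p_m$ and $\zeta$, such that each of the following error bounds is achieved with probability at least $1-\zeta$:

- $C'\sigma\big(\sqrt{d/n}+d/(n\epsilon)\big)$ under $\epsilon$-DP;
- $C'\sigma\big(\sqrt{d/n}+d\sqrt\ell/(n\epsilon)\big)$ under $(\epsilon,\delta)$-DP, in time $O(nd)$;
- $C'\sigma d\sqrt\ell/(\epsilon\sqrt n)$ under $(\epsilon,\delta)$-LDP, in time $O(nd)$.

**Remark 2.** For fixed $\zeta$, the second bound is the rate of Zhang and Zhang (2021) without its factors of $\log n$. The first is better by a further factor of $\sqrt\ell$ in the privacy term, and holds with $\delta=0$.

## 6 Conclusion

Under the assumptions of Wang et al. (2020), we determined the optimal private error of EM up to a constant for pure DP, and up to $\ell^{1/4}$ for approximate DP. We then showed that uniform drift and directional second moment bounds already give the privacy cost of Gaussian data. The results are theoretical, and we have not optimized the constants.

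Three questions remain open. Firstly, is the factor $\ell^{1/4}$ in Theorem 1 necessary? Secondly, can (4) be attained in polynomial time? Finally, where between $e^{c\sqrt{V/\lambda}}$ and $e^{CV/\lambda}$ does the optimal prefactor lie?

## Appendix A: Preliminaries

We use the following standard facts.

**Fact 1** (Talagrand's inequality; Bousquet, 2002)**.** Let $X_1,\dots,X_m\in\mathbb R^d$ be i.i.d. and centered, with $\|X_i\|\le L$ and covariance at most $VI_d$. With probability at least $1-e^{-x}$, their average has norm at most $C(\sqrt{V(d+x)/m}+Lx/m)$.

**Fact 2** (Exponential mechanism; McSherry and Talwar, 2007)**.** Let $U$ be a score with sensitivity $\Delta$ on a finite set $\mathcal N$. Sampling with weights $e^{-\epsilon U/(2\Delta)}$ is $\epsilon$-DP. With probability at least $1-\zeta$, the output has score at most $\min U+\frac{2\Delta}\epsilon\log\frac{|\mathcal N|}\zeta$.

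**Fact 3** (Varshamov–Gilbert)**.** There are at least $\max\{2,e^{d/8}\}$ points of $\{\pm1\}^d$ with pairwise Hamming distances at least $d/4$.

**Fact 4** (Fano and Bretagnolle–Huber; see Tsybakov, 2009)**.** Suppose that $J\ge2$ laws have pairwise Kullback–Leibler divergences at most $K$, and that a test identifies each of them with probability at least $1-\zeta$. Then $K\ge(1-\zeta)\log J-\log2$ and $K\ge\log\frac1{4\zeta}$.

We also need a version of the packing argument (Hardt and Talwar, 2010; Barber and Duchi, 2014).

**Lemma 5.** Let $P_1,\dots,P_J$, with $J\ge2$, be within total variation distance $p$ of a law $P_0$. Suppose that an $(\epsilon,\delta)$-DP test identifies each $P_i$ from $n$ samples with probability at least $1-\zeta\ge7/8$. Then
$$e^{-4np\epsilon}\le4\min\{1/J,\zeta\}+4\delta/\epsilon.$$

*Proof.* Let $\mathsf M_i$ be the law of the output under $P_i^n$. Datasets from $P_i^n$ and $P_0^n$ can be coupled so that they differ in at most $4np$ records with probability at least $3/4$. By group privacy, every event $S$ satisfies
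$$\mathsf M_i(S)-\tfrac14\le e^{4np\epsilon}\big(\mathsf M_0(S)+\delta/\epsilon\big),$$
and the same holds with $i$ and $0$ exchanged. Choose $i$ with $\mathsf M_0(\{i\})\le1/J\le1/2$. Apply the first inequality to $\{i\}$ and the second to its complement. Both left sides are at least $1/4$. ∎

## Appendix B: Omitted Proofs

### Proof of Lemma 1

Suppose first that $d_\zeta\le\sqrt{d\ell}+\ell$. Let $W$ have density proportional to $e^{-\epsilon\|w\|}$. The triangle inequality gives $\epsilon$-DP. The variable $\epsilon\|W\|$ is $\mathrm{Gamma}(d,1)$, so $\mathbb Ee^{\epsilon\|W\|/2}=2^d$. By Markov's inequality, $\|W\|\le2d_\zeta/\epsilon$ with probability at least $1-\zeta$.

Otherwise, let $W'\sim N(0,s^2I_d)$ with $s=\sqrt{2\log(10/\delta)}/\epsilon$. The Gaussian mechanism with this noise is $(\epsilon,\delta/8)$-DP. Set $W=W'$ if $\|W'\|\le s(\sqrt d+\sqrt{2\log(8/\delta)})$, and $W=0$ otherwise. Then $\|W\|\le C\Gamma$ always, and $\mathbb P(W\ne W')\le\delta/8$ by Gaussian concentration. The additive privacy parameter is therefore at most $(2+e^\epsilon)\delta/8\le\delta$. ∎

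### Proof of Lemma 2

The batches are disjoint and their sizes do not depend on the data. A changed record enters only one call, and all later calls are post-processing of its output. This proves privacy.

If $S=0$, no sample is used. Otherwise, the call with $j=S-s+1$ has radius $2^jr_S\ge2^j\bar r$ and failure probability $2^{-j}\zeta$. The total number of samples is at most
$$\sum_{j\ge1}(j+1)\Big(\frac{a_1(\zeta)}{4^j\bar r^2}+\frac{a_2(\zeta)}{2^j\bar r}\Big)\le\frac{a_1(\zeta)}{\bar r^2}+\frac{3a_2(\zeta)}{\bar r}\le n.$$
With probability at least $1-\zeta$ all calls succeed. The error is then at most $r_S\le\min\{R/2,2\bar r\}$. ∎

### Proof of Theorem 1

Each final iterate lies in $\mathcal K$ and depends on one block. Their average thus has sensitivity $2r/k$, and Lemma 1 gives privacy.

Suppose that $\beta^*\in\mathcal K$. Put $A=d\tau/\lambda^2$ and $e_i=\mathbb E\|\beta_i-\beta^*\|^2$. Projection does not increase the distance to $\beta^*$, so (2) gives
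$$e_i\le(1-2/i)e_{i-1}+A/i^2.$$
Thus $e_1\le A$. Since $\frac{i-2}{i-1}+\frac1i\le1$ for $i\ge2$, induction gives $e_i\le A/i$. Hence $\mathbb E\|\beta_m-\beta^*\|\le r/16$.

The $k$ distances $\|\beta_m-\beta^*\|$ are independent and lie in $[0,2r]$. By Hoeffding's inequality and Lemma 1, with probability at least $1-\zeta$ the error of the routine is at most
$$\frac r{16}+2r\sqrt{\frac{\log(2/\zeta)}{2k}}+\frac{Cr\Gamma}k.$$
This is at most $r/2$ when the constant in $k$ is large enough.

Applying (2) on the boundary of $\mathcal B$ gives $A\ge R^2$, so rounding $m$ up costs only a constant factor. The routine therefore has cost $(CA\Gamma,0)$, and Lemma 2 completes the proof. ∎

### Proof of Theorem 2

*The model.* For a small constant $c_1$, put
$$p=\min\Big\{\frac{\lambda R^2}{2d},\frac{c_1\Gamma_0}n\Big\},\qquad s=\sqrt{\frac{2\lambda}p},\qquad a=\frac{0.4}s,\qquad\Theta=[-a,a]^d.$$
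Then $p\le1/2$ and $a\sqrt d=\sqrt{0.08\,pd/\lambda}\le R/2$. The quantity $a\sqrt d$ has the order of the claimed lower bound.

Define the $C^1$ function
$$\omega(t)=\begin{cases}0,&|t|\le a,\\(|t|-a)^2/(2a),&a\le|t|\le2a,\\|t|-3a/2,&|t|\ge2a.\end{cases}$$
We observe $Y=(X,G)$. Under the parameter $\beta$, the variables $X,G,Z$ are independent and distributed as follows.

- With probability $1-p$, $X=0$. Otherwise $X\in\{\pm1\}^d$ has independent coordinates with means $\tanh(s\beta_j)$.
- The coordinates $G_j\sim N(\omega(\beta_j),1/\lambda)$ are independent.
- The latent variable is $Z\sim N(\beta,I_d/\gamma)$. It is constant if $\gamma=0$.

The rare event follows the usual heavy-tailed constructions (Barber and Duchi, 2014; Kamath et al., 2022). The variable $G$ supplies curvature away from $\Theta$ while carrying no information within $\Theta$.

*Assumption 1.* The score is
$$g_{\beta,j}=s\mathbf 1\{X\ne0\}\big(X_j-\tanh(s\beta_j)\big)+\lambda\omega'(\beta_j)\big(G_j-\omega(\beta_j)\big).$$
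For $\beta^*\in\Theta$, its mean is $ps(\tanh(s\beta_j^*)-\tanh(s\beta_j))-\lambda(\omega\omega')(\beta_j)$. This Lipschitz function of $\beta_j$ vanishes at $\beta_j^*$. Almost everywhere, minus its derivative equals
$$2\lambda\,\mathrm{sech}^2(s\beta_j)+\lambda(\omega\omega')'(\beta_j)\in[\lambda,4\lambda].$$
Indeed, on $[-2a,2a]$ we have $\mathrm{sech}^2(s\beta_j)\ge\mathrm{sech}^2(0.8)>1/2$ and $0\le(\omega\omega')'\le3/2$. Outside this interval, $(\omega\omega')'=1$.

Since $Q(\beta;\beta')=\mathbb E_{\beta^*}\log h_\beta-\frac\gamma2\|\beta-\beta'\|^2+\text{const}$, all the conditions on $Q$ hold. For $\beta\in\mathcal B$ we have $|\omega(\beta_j)|\le R$ and $|\omega'|\le1$. Therefore
$$\mathbb E_{\beta^*}g_{\beta,j}^2\le8ps^2+2(\lambda+\lambda^2R^2)\le20\lambda.$$

*The lower bound.* Suppose that a private estimator has error at most $a\sqrt d/100$ with probability at least $1-\zeta$, at every point of $\Theta$. On $\Theta$ the law of $G$ is fixed, so we may regard $G$ as internal randomness of the estimator. We prove three bounds on $np$, with constants that do not depend on $c_1$.

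(a) All $n$ observations of $X$ are zero with probability $(1-p)^n\ge e^{-2np}$. On this event, two opposite corners of $\Theta$ are indistinguishable. Thus $2\zeta\ge e^{-2np}$, which gives $np\ge c\log(1/\zeta)$.

(b) Fact 3 gives corners of $\Theta$ at pairwise distances at least $a\sqrt d$, and the estimator identifies them. Apply Lemma 5 with $P_0$ the point mass at $X=0$. Since $\delta/\epsilon\le\sqrt\delta$, we get $e^{-4np\epsilon}\le4e^{-d_\zeta/9}+4\sqrt\delta$. As $\zeta$ and $\delta$ are small, $np\epsilon\ge c\min\{d_\zeta,\ell\}$.

(c) We use the fingerprinting method (Bun et al., 2014; Kamath et al., 2019). Put $\vartheta_j=\tanh(s\beta_j^*)$ and $\hat\vartheta_j=\tanh(s\hat\beta_j)$. Then $\mathbb E\|\hat\vartheta-\vartheta\|^2\le(10^{-4}+4\zeta)d$.

Draw the $\vartheta_j$ independently from the density $\rho(t)=3\cos^2(3\pi t/2)$ on $[-\frac13,\frac13]$. This is allowed because $\tanh(0.4)>1/3$. The density $\rho$ vanishes at the endpoints and has Fisher information $9\pi^2$. Integration by parts and Cauchy–Schwarz give, for small $\zeta$,
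$$\sum_j\mathbb E\,\partial_{\vartheta_j}\mathbb E[\hat\vartheta_j\mid\vartheta]=d-\sum_j\mathbb E\Big[(\hat\vartheta_j-\vartheta_j)\frac{\rho'}\rho(\vartheta_j)\Big]\ge\frac d2.$$
Write $X_i$ for the $i$-th observation of $X$. By differentiating the likelihood, the left side equals $\sum_i\mathbb EF_i$, where
$$F_i=\mathbf 1\{X_i\ne0\}\sum_j\frac{(\hat\vartheta_j-\vartheta_j)(X_{ij}-\vartheta_j)}{1-\vartheta_j^2}.$$

Define $F_i'$ by the same formula, but with the estimator run on the dataset in which $X_i$ is replaced by $0$. Both variables lie in $[-2d,2d]$. Condition on $\vartheta$ and on $X_i\ne0$. Then $F_i'$ has mean zero and second moment at most $2d$. Applying DP to the positive and negative parts bounds the conditional mean of $F_i$ by
$$\sinh(\epsilon)\sqrt{2d}+4d\delta\le C\epsilon\sqrt d.$$
Hence $d/2\le Cnp\epsilon\sqrt d$, that is, $np\epsilon\ge c\sqrt d$.

Finally, $\min\{d_\zeta,\sqrt d+\ell\}\le\sqrt d+\min\{d_\zeta,\ell\}$. So (a)–(c) give $np\ge c\Gamma_0$, which contradicts the choice of $p$ when $c_1$ is small. ∎

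### Proof of Lemma 3

We first record three consequences of Assumption 2, which are also used later. Let $\|f\|_*=\sup_{\theta\in\mathcal B}(\mathbb E_\theta f^2)^{1/2}$, and let $\beta,\beta'\in\mathcal B$ be distinct. By (3) and Minkowski's inequality,

$$\|w_{\beta,\beta'}\|_*\le\sqrt V.\tag{5}$$

For positive numbers, $|h-h'|\le\frac12(h+h')|\log(h/h')|$. Together with (5) and Cauchy–Schwarz, this gives

$$\int|f|\,|h_\beta-h_{\beta'}|\le\sqrt V\,\|f\|_*\,\|\beta-\beta'\|.\tag{6}$$

Also, the drift condition at distance $R$ gives $\lambda R\le\sqrt V$.

Now write $\beta=\beta'+tu$, $w=w_{\beta,\beta'}$ and $\phi=\phi_{\beta,\beta'}$. Put
$$\varrho=\max\{t,R/2\},\qquad\theta=\beta'+\varrho u,\qquad\Lambda=\log\frac{h_\theta}{h_{\beta'}},\qquad K=\frac{8V}\lambda.$$
Either $\theta=\beta$ or $\|\theta-\beta'\|=R/2$, so $\theta\in\mathcal B$. By (5), $\|\Lambda\|_*\le\varrho\sqrt V$.

The drift condition under $P_\theta$ and (3) give
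$$\mathbb E_\theta w\ge\frac1t\int_0^t\lambda(\varrho-s)\,ds\ge\frac{\lambda\varrho}2.$$
Under $P_{\beta'}$, the drift condition gives $\mathbb E_{\beta'}w\le0$. Therefore

$$\frac{\lambda\varrho}2\le\int|w|\,|h_\theta-h_{\beta'}|.\tag{7}$$

We bound this integral on three sets that cover the sample space.

- On $\{|w|>b\}$, it is at most $(\mathbb E_\theta w^2+\mathbb E_{\beta'}w^2)/b\le2V/b=\lambda R/16\le\lambda\varrho/8$.
- On $\{\Lambda>K\}$, we have $|h_\theta-h_{\beta'}|\le h_\theta$. So it is at most $\mathbb E_\theta|w\Lambda|/K\le V\varrho/K=\lambda\varrho/8$.
- On the remaining set, $w=\phi$ and $|e^\Lambda-1|\le|\Lambda|e^K/K$, because $(e^z-1)/z$ is positive and increasing. So it is at most $\frac{e^K}K\mathbb E_{\beta'}|\phi\Lambda|\le\frac{e^K}K\varrho\sqrt{V\,\mathbb E_{\beta'}\phi^2}$.

By (7), the last quantity is at least $\lambda\varrho/4$. Thus
$$\mathbb E_{\beta'}\phi^2\ge\frac{\lambda^2K^2}{16V}e^{-2K}=4Ve^{-2K}.$$

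Finally, $\phi$ and $e^{tw}-1$ have the same sign. Since $|e^z-1|\ge|z|/(1+|z|)$, we have $|e^{tw}-1|\ge t|\phi|/(1+tb)$. Moreover $1+tb\le1+4K\le6K$. Hence
$$\mathbb E_\beta\phi-\mathbb E_{\beta'}\phi=\mathbb E_{\beta'}[\phi(e^{tw}-1)]\ge\frac{4Ve^{-2K}}{6K}\,t=\lambda_0t.\qquad∎$$

### Proof of Theorem 3

The score $U$ has sensitivity $2b/m$, so Fact 2 gives privacy.

Suppose that $\beta^*\in\mathcal K$, and let $\beta'\in\mathcal N$ be within $\alpha r$ of $\beta^*$. Every statistic $\phi$ in Algorithm 3 satisfies $|\phi|\le b$, and $\|\phi\|_*\le\sqrt V$ by (5). By Fact 1 in dimension one and a union bound, with probability at least $1-\zeta/2$, all their empirical means are within
$$\xi=C\big(\sqrt{Vx/m}+bx/m\big)$$
of their expectations under $P_{\beta^*}$. On this event, (6) gives $U(\beta')\le\xi+V\alpha r$.

Let $\tilde\beta$ be the output. By Fact 2, $U(\tilde\beta)\le U(\beta')+4bx/(m\epsilon)$ with probability at least $1-\zeta/2$. If $\tilde\beta\ne\beta'$, Lemma 3 applies to this pair, since $\|\tilde\beta-\beta'\|\le2r\le R$. Comparing both expectations of $\phi_{\tilde\beta,\beta'}$ with its empirical mean gives
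$$\lambda_0\|\tilde\beta-\beta'\|\le U(\tilde\beta)+U(\beta')\le\frac{\lambda_0r}8+2\xi+\frac{4bx}{m\epsilon}\le\frac{\lambda_0r}4,$$
where the last step uses the choice of $m$. In either case, $\|\tilde\beta-\beta^*\|\le r/4+\alpha r\le r/2$.

We have $x\le C(V/\lambda)d_\zeta$. Rounding $m$ up costs only a constant factor, because $\lambda_0r\le\sqrt V$. The routine therefore has cost
$$\Big(e^{CV/\lambda}\frac{d_\zeta}\lambda,\ e^{CV/\lambda}\frac{d_\zeta}{\lambda R\epsilon}\Big),$$
and Lemma 2 gives (4). ∎

### Proof of Theorem 4

In both parts, the latent variable may be taken to be constant.

(i) Let $p=\lambda R^2$. With probability $p$, draw $Y\sim N(\beta,(p/\lambda)I_d)$. Otherwise $Y$ is a fixed null symbol. For $\|\theta-\beta\|\le2R$,
$$\mathbb E_\theta g_\beta=\lambda(\theta-\beta),\qquad\mathbb E_\theta\langle u,g_\beta\rangle^2=\lambda+\frac{\lambda^2}p\langle u,\theta-\beta\rangle^2\le5\lambda.$$
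The divergence between $P_\theta$ and $P_\beta$ is $\lambda\|\theta-\beta\|^2/2$. Their total variation distance is at most $\lambda R\|\theta-\beta\|/2$.

For $\varrho\le R/2$, Fact 3 gives points of norm $\varrho$ at pairwise distances at least $\varrho$. Suppose that at each of them the error is below $\varrho/2$ with probability at least $1-\zeta$. Lemma 5, with $P_0$ the law at $\beta=0$, gives $n\epsilon\lambda R\varrho\ge cd_\zeta$. Fact 4, with $K=2n\lambda\varrho^2$, gives $n\lambda\varrho^2\ge cd_\zeta$. One of these inequalities fails when $\varrho$ is a small multiple of the claimed bound.

(ii) Take $d=1$, $R=1$, $\beta^0=0$ and $\zeta=1/8$, and let $k$ be a large integer. Fix a smooth nondecreasing function $\chi$ that equals $-1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. The observation consists of independent Poisson counts $N_\iota$, one for each of the intensities
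$$\iota_0(\beta)=4^{-k}e^{\tanh(2^k\beta)},\qquad\iota_r^\pm(\beta)=r^2e^{\tanh(\pm\beta/r)+2k\chi(\pm\beta/r)},\quad r\in\{2,1,\tfrac12,\dots,2^{1-k}\}.$$
The score is $g_\beta=\sum_\iota(N_\iota-\iota(\beta))(\log\iota)'(\beta)$. We verify Assumption 2 for $\theta,\beta\in[-2,2]$.

Each intensity is monotone, so every term of
$$(\theta-\beta)\mathbb E_\theta g_\beta=\sum_\iota(\theta-\beta)\big(\iota(\theta)-\iota(\beta)\big)(\log\iota)'(\beta)$$
is nonnegative. It suffices to find one large term. If $\max\{|\theta|,|\beta|\}\le2^{-k}$, choose $\iota=\iota_0$ and $r=2^{-k}$. Otherwise choose $r$ with $\max\{|\theta|,|\beta|\}\in(r/2,r]$, and choose $\iota=\iota_r^\pm$ with the sign of the point that attains the maximum.

In both cases, $|(\log\iota)'|\ge c/r$ on $[-r,r]$ and $\max\{\iota(\theta),\iota(\beta)\}\ge r^2/e$. It follows that $|\iota(\theta)-\iota(\beta)|\ge cr|\theta-\beta|$. The chosen term is thus at least $c(\theta-\beta)^2$, and the drift condition holds with $\lambda=c$.

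The variance of the score is $\sum_\iota\iota(\theta)(\log\iota)'(\beta)^2$, a sum of $O(k)$ terms. At most two of them involve a nonzero value of $\chi'$, and these are $O(k^2)$. The others are $O(1)$. The mean of the score is at most $Ck\sum_rr=O(k)$ in absolute value. So we can take $V=Ck^2$.

At $\beta^*=\pm2^{-k}/4$, the total intensity is at most $C4^{-k}$. Both laws are therefore within total variation $C4^{-k}$ of the point mass at zero counts. Take $n=16^k$ and $\epsilon=c4^{-k}$. By Lemma 5, every $\epsilon$-DP estimator has error at least $2^{-k}/4$, with probability greater than $1/8$, at one of the two points. The expression in parentheses in (4) is $O(4^{-k})$. Hence $F(Ck^2)\ge c2^k$, which proves the claim. ∎

### Proof of Theorem 5

The average of $\psi_\beta$ over a batch has sensitivity $2L/m$, and each record is used once. Lemma 1 gives DP. In the local version, each message is private by the Gaussian mechanism.

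Let $H(\beta)=\mathbb E_{\beta^*}\psi_\beta-\mathbb E_\beta\psi_\beta$. For $\beta\in\mathcal B\setminus\{\beta^*\}$, write $\beta^*=\beta+tu$ with $t>0$ and $\|u\|=1$. We claim that

$$\|H(\beta)\|\le Vt,\qquad\langle u,H(\beta)\rangle\ge\lambda_0t/2.\tag{8}$$

The first bound follows from (6), since $\|\langle v,\psi_\beta\rangle\|_*\le\sqrt V$ for every unit vector $v$. For the second we distinguish two cases.

*Case $t>R_0$.* For every $\theta\in\mathcal B$,
$$\mathbb E_\theta|\langle u,g_\beta-\psi_\beta\rangle|\le\frac1L\mathbb E_\theta\big[|\langle u,g_\beta\rangle|\,\|g_\beta\|\big]\le\frac{V\sqrt d}L\le\frac{\lambda R_0}4.$$
The drift condition gives $\mathbb E_{\beta^*}\langle u,g_\beta\rangle\ge\lambda t$. It also gives $\mathbb E_\beta\langle u,g_{\beta+su}\rangle\le0$ for $0<s\le t$. These last variables are bounded in $L^2$ and converge pointwise as $s\to0$, so $\mathbb E_\beta\langle u,g_\beta\rangle\le0$. Thus $\langle u,H(\beta)\rangle\ge\lambda t-\lambda R_0/2\ge\lambda t/2$.

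*Case $t\le R_0$.* Put $w=w_{\beta^*,\beta}$, $\phi=\phi_{\beta^*,\beta}$, $a=\min\{1,L/\|g_\beta\|\}$ and $E=\{\|g_\beta\|>L\}$. The functions $w$, $\phi$ and $h_{\beta^*}-h_\beta$ have the same sign. Also $|w|\ge|\phi|$ and $a\ge1-\mathbf 1_E$. Therefore
$$\int aw\,(h_{\beta^*}-h_\beta)\ge\int\phi\,(h_{\beta^*}-h_\beta)-\int b\mathbf 1_E\,|h_{\beta^*}-h_\beta|.$$
Since $\phi=-\phi_{\beta,\beta^*}$, Lemma 3 with $\beta'=\beta^*$ shows that the first integral on the right is at least $\lambda_0t$. By Markov's inequality, $\|\mathbf 1_E\|_*\le\sqrt{dV}/L$. So (6) bounds the second by $tbV\sqrt d/L\le\lambda_0t/4$.

By (3) and Assumption 3, $\|\langle u,g_\beta\rangle-w\|_*\le\lambda_0/(4\sqrt V)$. By (6), replacing $aw$ with $a\langle u,g_\beta\rangle=\langle u,\psi_\beta\rangle$ changes the left side by at most $\lambda_0t/4$. This proves (8).

*Convergence.* Suppose that $\beta^*\in\mathcal K$, and let $\alpha'=\lambda_0^2/(8V^2)$. By (8),
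$$\|\beta+\eta H(\beta)-\beta^*\|^2\le(1-\eta\lambda_0+\eta^2V^2)t^2\le(1-\alpha')^2t^2.$$
This also holds at $\beta=\beta^*$, where $H$ vanishes.

Given $\beta_j$, the summands of $\hat H_j$ are i.i.d. with mean $H(\beta_j)$, norm at most $2L$ and covariance at most $2VI_d$. By Fact 1, Lemma 1 and the choice of $m$, with probability at least $1-\zeta$ we have $\|\hat H_j-H(\beta_j)\|\le\lambda_0r/16$ for all $j<T$.

The same bound holds in the local version. There, the averaged Gaussian noise has norm at most $CL\epsilon^{-1}\sqrt{\ell d_\zeta\log(2T)/m}$ with probability at least $1-\zeta/(2T)$. The local batch size also controls the sampling error, because $L\ge\sqrt V\ge\lambda_0r$.

In both versions it follows that
$$\|\beta_T-\beta^*\|\le(1-\alpha')^Tr+\frac\eta{\alpha'}\cdot\frac{\lambda_0r}{16}\le e^{-2}r+\frac r4\le\frac r2.$$
The cost is $e^{CV/\lambda}\big(d_\zeta/\lambda,\ \sqrt d\,\Gamma/(\lambda R_0)\big)$ in the central version, and $e^{CV/\lambda}\big(d\,d_\zeta\ell/(\lambda R_0\epsilon)^2,\ 0\big)$ in the local version. Lemma 2 completes the proof. ∎

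### Proof of Theorem 6

By rescaling we may take $\sigma=1$. Every point of $\mathcal B$ is within $3R/2$ of $\beta^0$.

*Drift for GMM and MRM.* For $\theta,\beta\in\mathcal B$, we have $\|\theta\|\ge\varsigma/2\ge r_*$ and $\|\beta-\theta\|\le2R\le\kappa\|\theta\|$. Lemma 4 gives the drift condition with $\lambda=1/2$.

*Drift for RMC.* For a vector $v$, let $v_o$ and $v_m$ be its observed and missing parts, padded with zeros. Put $e=y-\langle\beta,x_o\rangle$ and $v_\beta=1+\|\beta_m\|^2$. Up to a term free of $\beta$, $\log h_\beta=-\frac12\log v_\beta-e^2/(2v_\beta)$. Hence
$$g_\beta=\frac{e\,x_o}{v_\beta}+\frac{(e^2-v_\beta)\beta_m}{v_\beta^2}.$$
Let $\Delta=\theta-\beta$, $t=\|\Delta\|$ and $a=\langle\beta_m,\Delta\rangle$. Given the missingness pattern, $\mathbb E_\theta[e\,x_o]=\Delta_o$ and $\mathbb E_\theta e^2=v_\beta+2a+t^2$. We also have $a(2a+t^2)\ge-t^4/8$, $1\le v_\beta\le(\varsigma+2)^2$ and $t\le2R$. Averaging over the pattern gives
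$$\langle\mathbb E_\theta g_\beta,\Delta\rangle=\mathbb E\Big[\frac{\|\Delta_o\|^2}{v_\beta}+\frac{a(2a+t^2)}{v_\beta^2}\Big]\ge R^2t^2-\frac{t^4}8\ge\frac{R^2t^2}2.$$

*Moments.* Up to terms free of $\beta$, $\log h_\beta$ equals $\log\cosh\langle\beta,y\rangle-\|\beta\|^2/2$ for GMM, and $\log\cosh(y\langle\beta,x\rangle)-\langle\beta,x\rangle^2/2$ for MRM. For $\beta\in\mathcal B$, the first two derivatives of $\log h_\beta$ in a unit direction $u$ are therefore bounded, up to a factor depending only on $\varsigma$, by

- $1+\langle u,y\rangle^2$ for GMM;
- $(1+y^2+\langle\beta,x\rangle^2)(1+\langle u,x\rangle^2)$ for MRM;
- $1+e^2+\langle u,x_o\rangle^2$ for RMC.

Under $P_\theta$ with $\theta\in\mathcal B$, and given the latent sign or the missingness pattern, each scalar variable here is Gaussian. Its mean and variance are bounded in terms of $\varsigma$. So $V$ and $M$ can be chosen independently of $d$.

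Thus Assumptions 2 and 3 hold with constants that depend only on $\varsigma$ and $p_m$. For fixed $\zeta$ we have $\Gamma=O(\sqrt{d\ell}/\epsilon)$. Evaluating a gradient and simulating a sample each take time $O(d)$. Theorems 3 and 5 now give the three bounds. ∎
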